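# Natural Gradient Learning at Linear Cost for Multilayer Perceptrons with Unknown Non-Gaussian Input

Claude

*Autonomous unpublished manuscript*

**A multilayer perceptron with $n$ inputs and a fixed number of analytic units, in any number of layers, is trained online. The input distribution is unknown and may be, for instance, any white log-concave distribution. To any fixed relative accuracy, and even at singular parameters, the Fisher information matrix is shown to have a representation that yields the natural gradient in $O(n)$ flops. A polynomial-time algorithm with $O(n)$ storage is then given that needs no initial guess and has generalization error $n^{O(1)}/T$ after $T$ examples, uniformly over teachers of bounded norm. For a regular teacher, natural gradient descent brings this error within a factor $1+\delta$ of the Cramér-Rao bound.**

## 1 Introduction

Yang and Amari (1998) computed the natural gradient of an $n$-$m$-1 perceptron in $O(n)$ flops. Their aim was a learner with the statistical efficiency described by Amari (1998) and the cost of backpropagation. Two obstacles remained. The computation requires gaussian input, and the efficiency holds only once the learner is near the teacher. This article removes both obstacles for every fixed analytic architecture and every white input that satisfies a Poincaré inequality and has bounded marginal densities. We prove three results.

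1. At any parameter of bounded norm, $O(n\log^2n)$ unlabeled inputs give the Fisher information matrix within a factor $1\pm\delta$, in a form whose inverse is applied in $O(n)$ flops.
2. A polynomial-time online algorithm uses $n^{O(1)}/\varepsilon^2$ examples to find a network of the given architecture whose squared error is at most $1+\delta$ times that of the best network, plus $\varepsilon^2$. The exponent of $n$ does not depend on $\varepsilon$. No nondegeneracy is assumed.
3. Together, these reach the Cramér-Rao bound within a factor $1+\delta$ for every regular teacher, without an initial guess.

For unknown input, Amari, Park, and Fukumizu (2000) estimated the inverse Fisher matrix at a cost of order $n^2$ per example. Martens and Grosse (2015) replaced its blocks by Kronecker products, which amounts to an independence assumption. Our first result says that a Kronecker product with a correction of bounded rank is accurate in every direction.

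Earlier guarantees for training such networks use gaussian input (Chen, Klivans, & Meka, 2020), a known input density and nondegenerate weights (Janzamin, Sedghi, & Anandkumar, 2015), or inputs and weights that both have bounded length (Goel & Klivans, 2019). White inputs have length about $\sqrt n$. Polynomial regression (Kalai, Klivans, Mansour, & Servedio, 2008) applies to log-concave input, but it does not return a network, and its exponent of $n$ grows as $\varepsilon\to0$. Diakonikolas, Kane, and Ma (2026) give multiplicative guarantees for Boolean concepts under log-concave input. Closest to our method are Diakonikolas, Kane, Kontonis, Tzamos, and Zarifis (2021) and Tikhonov and Vasilyan (2026), from whom we take the idea of finding a small subspace and resampling the input outside it. They rely on the independence of gaussian coordinates, and their exponents also grow as $\varepsilon\to0$.

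Section 2 states the model, and section 3 gives two estimates that replace gaussian calculations. Section 4 treats the natural gradient, first for one neuron and then in general. Section 5 treats the complexity of training, and section 6 concludes. The lemmas are proved in the appendixes.

## 2 Stochastic Multilayer Perceptron with Unknown Input

The model is

$$z=f_\theta(x)+\xi,\qquad f_\theta(x)=F(W^Tx+b;\,a),\tag{2.1}$$

where $\xi\sim N(0,\sigma^2)$ is independent of $x$ and $\sigma>0$. The first layer has the $n\times m$ weight matrix $W$ and thresholds $b$, with $n\ge2m$. The vector $a\in\Re^p$ holds the parameters of all later layers. Thus $\theta=(W,b,a)$ has $N=nm+m+p$ components.

We assume that $F$ is real analytic, and that $F$ and each of its partial derivatives grow at most polynomially in the first argument, uniformly for bounded $a$. This covers every feedforward network of tanh, logistic, erf, softplus, or GELU units.

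We write $|\cdot|$ for the Euclidean norm of a vector, matrix, or tensor, and set $\Theta_K=\{|\theta|\le K\}$. The orthogonal projections on a subspace $V$ and on its complement are $P_V$ and $Q_V$. The $L^2$ and $L^4$ norms under the data distribution are $\|\cdot\|$ and $\|\cdot\|_4$. The $L^2$ norm under $N(0,I)$ is $\|\cdot\|_\gamma$.

Throughout, the input is *admissible*, meaning that for a constant $L\ge1$:

- (i) $E[x]=0$ and $E[xx^T]=I$.
- (ii) $\mathrm{Var}\,h(x)\le L\,E|\nabla h(x)|^2$ for every locally Lipschitz $h$.
- (iii) The projection of $x$ on every $2m$-dimensional subspace has a density bounded by $L$.

Every white log-concave distribution is admissible, with $L$ depending only on $m$. Here (ii) is the Kannan-Lovász-Simonovits inequality (Bizeul, Klartag, & Lehec, 2026, theorem 1.1), and (iii) is classical (Lovász & Vempala, 2007). Log-concavity is not required. Independent standardized coordinates qualify if each satisfies (ii) and has a bounded density (Rudelson & Vershynin, 2015). So does, after whitening, any Lipschitz image of a gaussian vector plus isotropic gaussian noise of fixed variance.

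Condition (ii) implies (Gromov & Milman, 1983)

$$E\,e^{c|u^Tx|}\le C\qquad\text{for }|u|\le1.\tag{2.2}$$

Constants, including those in $O(\cdot)$, may depend on $F,K,L,\sigma$ and on fixed tolerances $\delta,\beta\in(0,1/2]$. They never depend on $n$, $\varepsilon$, $\theta$, or the particular input distribution. We count real arithmetic operations and random draws. Evaluating $F$, its derivatives, or a gaussian integral of their products in a fixed dimension counts as $O(1)$, since none of these involves $n$.

## 3 Fisher Information Matrix and the Natural Gradient

The Fisher information matrix is $A(\theta)/\sigma^2$, where

$$\Delta^TA(\theta)\Delta=\|h_\Delta\|^2,\qquad h_\Delta=\Delta^T\frac{\partial f_\theta}{\partial\theta}.$$

With $l=\frac12(z-f_\theta(x))^2$, the natural gradient is $A^{-1}\partial l/\partial\theta$. We seek a matrix $\hat A$ with

$$(1-\delta)A\preceq\hat A\preceq(1+\delta)A.\tag{3.1}$$

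Using $\hat A$ then gives the natural gradient with relative error at most $\delta/(1-\delta)$ in the Fisher metric. If $A$ is singular, the two matrices have the same kernel, and pseudoinverses are used.

A small additive error does not imply equation 3.1, because $A$ degenerates when hidden units merge or vanish. The following lemma deals with this. However small the difference between two networks is, it becomes a well-behaved function once it is normalized.

**Lemma 1.** *Let $h$ be a multiple of $f_\theta-f_{\theta'}$, or a function $h_\Delta$, where $\theta,\theta'\in\Theta_K$. Let $U$ be a $2m$-dimensional subspace containing the first-layer vectors of $\theta$ and of $\theta'$ or $\Delta$. Then*

$$|h(x)|+|\nabla h(x)|\le C\|h\|\,(1+|P_Ux|)^C,\qquad C^{-1}\|h\|_\gamma\le\|h\|\le C\|h\|_\gamma.$$

Appendix A proves this by adapting the standard form of Watanabe (2009). In particular, the gaussian Fisher matrix of Yang and Amari is always within a constant factor of the true one.

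For a square-integrable variable $y$, define symmetric tensors $M_r(y)$ of order $r$ by the expansion at $t=0$,

$$\frac{E[ye^{t^Tx}]}{E[e^{t^Tx}]}=\sum_{r\ge0}\frac1{r!}M_r(y)[t,\dots,t].\tag{3.2}$$

These are the joint cumulants of $y$ with $r$ copies of $x$. For example, $M_1(y)=E[yx]$ and $M_2(y)=E[y(xx^T-I)]$.

**Lemma 2.** $|M_r(y)|\le r!\,L^{r/2}\|y\|$.

We claim no novelty for this bound. It is the elementary counterpart of the criterion of Song and Zhang used by Bizeul et al. (2026). Appendix B has the short proof.

## 4 Computing the Natural Gradient for a Non-Gaussian Input

**4.1 Single-Layer Perceptron.** For $f_\theta=\varphi(w^Tx+b)$, put $y=\varphi'(w^Tx+b)^2$. The weight block of $A$ is

$$E[y]\,I+M_2(y).$$

For gaussian input, $M_2(y)$ is a multiple of $ww^T$, and this is what makes the calculation of Yang and Amari possible. For other inputs it can have full rank. By lemma 2, however, only $O(\delta^{-2})$ of its eigenvalues exceed $\delta$ in modulus, whatever $n$ is. The next lemma, proved in appendix C, shows that this count is the true cost and that condition (ii) cannot be replaced by a tail bound.

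**Lemma 3.** *Let $\varphi(s)=\mathrm{erf}(s/\sqrt2)$, $w=(1,0,\dots,0)^T$, $b=1$, and $n\ge3$, and let $\delta$ be sufficiently small. Any encoding of a matrix satisfying equation 3.1 that works for all admissible inputs with $L=2$ needs $cn\min(\delta^{-2},n)$ bits, with $c$ absolute. If (ii) is replaced by subgaussian tails in every direction, $cn^2$ bits are needed.*

**4.2 Multilayer Perceptron.** Let $V$ be a subspace containing the columns of $W$. Let $A_V$ be the matrix $A$ for the input $P_Vx+Q_Vg$, where $g\sim N(0,I)$ is independent of $x$. Let $\Delta_1,\dots,\Delta_m$ be the first-layer weight components of $\Delta$, and obtain $\Delta_V$ from $\Delta$ by projecting them on $V$. Then

$$\Delta^TA_V\Delta=\Delta_V^TA\Delta_V+\sum_{i,j=1}^m c_{ij}\,\Delta_i^TQ_V\Delta_j,\qquad c_{ij}=E\Big[\frac{\partial f_\theta}{\partial b_i}\frac{\partial f_\theta}{\partial b_j}\Big].\tag{4.1}$$

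A matrix of this form is stored as a basis of $V$, one block of order $m\dim V+m+p$, and one block of order $m$. Its inverse has the same form, with the two blocks inverted. When $\dim V=O(1)$, either matrix is applied to a vector in $O(n)$ flops.

To find $V$, we use a version of the noisy power method (Hardt & Price, 2014), proved in appendix D.

**Lemma 4.** *Let $B$ be a symmetric $n\times n$ matrix with $|B|\le C$. Suppose that, for any unit vector $v$, one example and $O(n)$ flops give an unbiased estimate of $Bv$ with covariance at most $CI$. For fixed $\eta>0$, $O(n\log^2n)$ examples, with $O(n)$ flops each and $O(n)$ storage, give a subspace $V$ of dimension $O(\eta^{-2})$ such that $\|BQ_V\|_{\rm op}\le2\eta$ with probability at least $1-\beta$.*

**Theorem 1.** *For every $\theta\in\Theta_K$ there is a subspace $V$ of dimension at most $C\delta^{-2}$, with $C$ independent of $\delta$, such that $\hat A=A_V$ satisfies equation 3.1.*

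*With probability at least $1-\beta$, a matrix of the form 4.1 satisfying equation 3.1 is found from $O(n\log^2n)$ unlabeled inputs, with $O(n)$ flops per input and $O(n)$ storage. Each natural gradient at $\theta$ then costs $O(n)$ flops.*

**Proof.** Let $U_0$ be the column space of $W$. Consider the space of functions $h_\Delta$ with all $\Delta_i\in U_0$. It contains each $\partial f_\theta/\partial b_i$ and has dimension $q\le m^2+m+p$. Choose a basis $\psi_1,\dots,\psi_q$ that is orthonormal for $\|\cdot\|_\gamma$. Since $\partial f_\theta/\partial w_i=(\partial f_\theta/\partial b_i)\,x$, an arbitrary $h_\Delta$ can be written

$$h_\Delta=\sum_{i=1}^q\psi_i\,(\alpha_i+d_i^Tx),\qquad d_i\perp U_0,\qquad \|h_\Delta\|_\gamma^2=\sum_i(\alpha_i^2+|d_i|^2).$$

Put $k_{ij}=E[\psi_i\psi_j]$, $\mu_{ij}=M_1(\psi_i\psi_j)$, and $B_{ij}=M_2(\psi_i\psi_j)$. Then

$$\Delta^TA\Delta=\sum_{i,j}\Big[k_{ij}(\alpha_i\alpha_j+d_i^Td_j)+2\alpha_i\mu_{ij}^Td_j+d_i^TB_{ij}d_j\Big].\tag{4.2}$$

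For $V\supseteq U_0$, the same formula gives $A_V$ if $\mu_{ij}$ and $B_{ij}$ are replaced by $P_V\mu_{ij}$ and $P_VB_{ij}P_V$. Suppose that $|Q_V\mu_{ij}|\le\eta$ and $\|B_{ij}Q_V\|_{\rm op}\le\eta$ for all $i,j$. Lemma 1 then gives

$$|\Delta^T(A-A_V)\Delta|\le3q\eta\|h_\Delta\|_\gamma^2\le C\eta\,\Delta^TA\Delta.\tag{4.3}$$

By lemma 1 and equation 2.2, each moment of $\psi_i$ is bounded by a constant. Hence $|B_{ij}|\le C$ by lemma 2. Let $V$ be spanned by $U_0$, the $\mu_{ij}$, and the eigenvectors of the $B_{ij}$ whose eigenvalues exceed $\eta=\delta/C$ in modulus. This proves the first claim.

For the second, apply lemma 4 to each $B_{ij}$, with the estimate $\psi_i\psi_j((v^Tx)x-v)$. Its second moment in any unit direction is bounded, by Hölder's inequality. Estimate each $\mu_{ij}$ within $\eta$ from $O(n)$ inputs. Let $V$ be spanned by $U_0$ and all the results. Finally, estimate $k_{ij}$, $P_V\mu_{ij}$, and $P_VB_{ij}P_V$ within $\eta$ from $O(1)$ fresh inputs, and insert the estimates in equation 4.2.

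The resulting quadratic form does not couple $(\alpha_i,P_Vd_i)$ to $Q_Vd_j$, so it has the form 4.1. It satisfies equation 4.3 with larger constants, and we reduce $\eta$ accordingly. ∎

The representation takes $O(n\min(\delta^{-2},n))$ real numbers. By lemma 3, this is optimal up to the word length.

## 5 Complexity of Training

We now turn to reaching the teacher without an initial guess. Section 5.1 shows that an admissible input splits into a part of bounded dimension and a remainder that a network cannot distinguish from independent noise. Section 5.2 applies this repeatedly to the rescaled residual. Section 5.3 finishes with natural gradient descent.

**5.1 Splitting the Input.** Call $h$ *$\Gamma$-tame on $U$* if it depends only on $P_Ux$ and

$$|h(x)|+|\nabla h(x)|\le\Gamma(1+|P_Ux|)^\Gamma.$$

Call $V_0\subseteq\dots\subseteq V_J$ a *$(k,\eta)$-chain for $y$* if

$$|M_r(y)[u,\cdot,\dots,\cdot]|\le\eta,\qquad |M_r(v^Tx)[u,\cdot,\dots,\cdot]|\le\eta\tag{5.1}$$

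for all $1\le r\le k$, all $j<J$, and all unit vectors $v\in V_j$ and $u\perp V_{j+1}$.

**Lemma 5.** *For all $\Gamma,\rho>0$ there are constants $k,\eta,J$ with the following property. Let $\|y\|\le1$, let $V_0\subseteq\dots\subseteq V_J$ be a $(k,\eta)$-chain for $y$, and let $\dim U=2m$. Let $x'$ be a copy of $x$ independent of $(x,y)$. Then, for some $j$, the vector $\hat x=P_{V_j}x+Q_{V_j}x'$ satisfies*

$$|E[y(h(x)-h(\hat x))]|\le\rho,\qquad |E[h(x)-h(\hat x)]|\le\rho$$

*for every $h$ that is $\Gamma$-tame on $U$.*

The proof, in appendix E, selects a level of the chain in the manner of the strong regularity lemma (Alon, Fischer, Krivelevich, & Szegedy, 2000). Appendix F shows that a chain can be found without storing any tensor.

**Lemma 6.** *Fix $k,\eta,J$, and let $\dim V_0\le m$ and $0<\varepsilon\le C$. Suppose each example supplies $\tilde y$ with $E[\tilde y\mid x]=y$ and $\|\tilde y\|_4\le C/\varepsilon$. There is a procedure that extends $V_0$ to $V_0\subseteq\dots\subseteq V_J$, with $\dim V_J=O(1)$, using $O(n^k\varepsilon^{-2})$ examples, $O(n)$ flops per example, and $O(n)$ storage. If $\|y\|\le1$, the result is a $(k,\eta)$-chain for $y$ with probability at least $3/4$.*

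**5.2 Training without an Initial Guess.** In this subsection the output need not come from a network. Let the examples be independent copies of any pair $(x,z)$ with admissible $x$ and $E[z^4]\le L$. Define

$$\bar z=E[z\mid x],\qquad \mathcal E(\theta)=\|f_\theta-\bar z\|^2,\qquad \mathrm{opt}=\min_{\theta\in\Theta_K}\mathcal E(\theta).$$

**Theorem 2.** *There are constants $k,K',C$ and a one-pass algorithm that, given $\varepsilon\in(0,1)$, returns $\hat\theta\in\Theta_{K'}$ such that*

$$\mathcal E(\hat\theta)\le(1+\delta)\,\mathrm{opt}+\varepsilon^2$$

*with probability at least $1-\beta$. It uses $O(n^k\varepsilon^{-2})$ examples, $O(n)$ storage, $O(n)$ flops per example, and $O(\varepsilon^{-C})$ further operations in total.*

**Proof.** Let $\theta^*=(W^*,b^*,a^*)$ attain opt. Put $\rho=\delta/110$ and $K'=K(1+\rho^{-1/2})+1$. Start from $\theta_0=0$, choose a constant $\varepsilon_0\ge1$ with $\mathcal E(0)\le\varepsilon_0^2$, and let $\varepsilon_s=2^{-s}\varepsilon_0$. Round $s$ replaces $\theta_s$ by $\theta_{s+1}$. Within that round, write

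$$\tilde y=\frac{z-f_{\theta_s}}{\varepsilon_s},\qquad y=\frac{\bar z-f_{\theta_s}}{\varepsilon_s},\qquad h_\theta=\frac{f_\theta-f_{\theta_s}}{\varepsilon_s},$$

$$R(\theta)=E[h_\theta^2-2\tilde yh_\theta]=\frac{\mathcal E(\theta)-\mathcal E(\theta_s)}{\varepsilon_s^2}.$$

Call the round *in scale* if both $\mathcal E(\theta_s)$ and opt are at most $\varepsilon_s^2$. The algorithm does not need to know whether this holds. Steps 1 and 2 assume it for the analysis.

*Step 1: a good network has its weights in a small subspace.* We have $\|y\|\le1$ and $\|h_{\theta^*}\|\le2$. By lemma 1 on $\Theta_{K'}$, both $h_{\theta^*}$ and its square are $\Gamma$-tame on some $U$, for a constant $\Gamma$. Take $k,\eta,J$ from lemma 5, and run lemma 6 with $V_0$ spanned by the first-layer weights of $\theta_s$. If it succeeds, expanding the square gives, for some $j$,

$$E(y-h_{\theta^*}(\hat x))^2\le\mathrm{opt}/\varepsilon_s^2+3\rho.\tag{5.2}$$

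Since $V_0\subseteq V_j$, we have $f_{\theta_s}(\hat x)=f_{\theta_s}(x)$. Therefore $h_{\theta^*}(\hat x)=h_{\theta'}(x)$, where

$$\theta'=(P_{V_j}W^*,\ b^*+W^{*T}Q_{V_j}x',\ a^*).$$

The threshold shift has second moment at most $K^2$. Its length is thus at most $K\rho^{-1/2}$ with probability at least $1-\rho$. Conditioning equation 5.2 on this event shows that some $\theta'\in\Theta_{K'-1}$ with first-layer weights in $V_J$ has

$$\frac{\mathcal E(\theta')}{\varepsilon_s^2}\le\frac{\mathrm{opt}/\varepsilon_s^2+3\rho}{1-\rho}\le\frac{\mathrm{opt}}{\varepsilon_s^2}+5\rho.$$

*Step 2: search in that subspace.* The parameters in $\Theta_{K'}$ with first-layer weights in $V_J$ form a ball of bounded dimension, and $\theta\mapsto f_\theta$ is $C$-Lipschitz into $L^2$. Take a grid of mesh $c\varepsilon_s$ in this ball, together with $\theta_s$. Some grid point has $\mathcal E\le\mathrm{opt}+6\rho\varepsilon_s^2$, and hence $\|h_\theta\|\le3$. Retain only the points with $\|h_\theta\|_\gamma\le3C$, where $C$ is from lemma 1. That grid point and $\theta_s$ are retained, and all retained $h_\theta$ are tame on $V_J$ with one constant.

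Partition a large cube in $V_J$ into small cells. Replace $h_\theta$ by its central value on each cell and by zero outside the cube. By tameness, equation 2.2, and $\|y\|\le1$, a constant number of cells makes the change in $R(\theta)$ at most $\rho/2$ for every retained $\theta$.

The new expression is a linear combination, with bounded coefficients, of the numbers $\Pr(P_{V_J}x\in\text{cell})$ and $E[\tilde y\,1\{P_{V_J}x\in\text{cell}\}]$. Estimate these from $O(\varepsilon_s^{-2})$ fresh examples. With probability at least $3/4$, this gives all the retained values $R(\theta)$ within $\rho$. Scan the grid in $O(\varepsilon_s^{-C})$ operations and take the minimizer as a *candidate*. With probability at least $1/2$, steps 1 and 2 produce a candidate with $\mathcal E\le\mathrm{opt}+8\rho\varepsilon_s^2$.

*Step 3: repetition.* Given $\beta_s$, produce $q_s=\lceil\log_2(2/\beta_s)\rceil$ independent candidates in succession. Whether or not the round is in scale, every candidate has $\|h_\theta\|_4\le C$. So $h_\theta^2-2\tilde yh_\theta$ has variance $O(\varepsilon_s^{-2})$.

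Score each candidate by averaging this quantity over $O(q_s\beta_s^{-1}\varepsilon_s^{-2})$ fresh examples. By Chebyshev's inequality, all scores are within $\rho$ of $R$ with probability at least $1-\beta_s/2$. Give $\theta_s$ its exact score $0$, and let $\theta_{s+1}$ have the lowest score. With probability at least $1-\beta_s$,

$$\mathcal E(\theta_{s+1})\le\mathcal E(\theta_s)+\rho\varepsilon_s^2,\tag{5.3}$$

$$\mathcal E(\theta_{s+1})\le\mathrm{opt}+10\rho\varepsilon_s^2\quad\text{if the round is in scale.}\tag{5.4}$$

*Step 4: all rounds.* Let $S$ be the first index with $\varepsilon_S\le\varepsilon$. Run rounds $0,\dots,S$ with $\beta_s=\beta2^{s-S-1}$, and return $\theta_{S+1}$. With probability at least $1-\beta$, equations 5.3 and 5.4 hold in every round.

Let $s_*$ be the first index with $\mathrm{opt}>\varepsilon_s^2/8$, or $S$ if that comes earlier. Round $0$ is in scale. Since $10\rho<1/8$, equation 5.4 shows inductively that every round through $s_*$ is in scale. Apply equation 5.4 at $s_*$ and equation 5.3 afterward:

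$$\mathcal E(\theta_{S+1})\le\mathrm{opt}+11\rho\varepsilon_{s_*}^2\le\mathrm{opt}+11\rho\max(8\,\mathrm{opt},\varepsilon^2)\le(1+\delta)\,\mathrm{opt}+\varepsilon^2.$$

The number of examples is $O(n^k\sum_s q_s^2\beta_s^{-1}\varepsilon_s^{-2})=O(n^k\varepsilon^{-2})$. Only a bounded number of $n$-vectors is stored at any time. ∎

When the data come from a teacher in $\Theta_K$, we have $\mathrm{opt}=0$. The error after $T$ examples is then $O(n^k/T)$, with one constant for all teachers, including those at or near a singularity.

**5.3 Statistical Efficiency.** Let the data follow equation 2.1 with a teacher $f^*=f_{\theta^*}$, $\theta^*\in\Theta_K$. The Cramér-Rao covariance $\sigma^2A^{-1}/t$ corresponds to the generalization error $\sigma^2N/t$.

Take $K'$ and $k\ge2$ from theorem 2 with tolerance $1/2$. For $0<\lambda\le1$, call the teacher *$\lambda$-regular* if for every $\theta\in\Theta_{K'}$ there is a $\theta^\circ$ with

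$$f_{\theta^\circ}=f^*,\qquad\lambda|\theta-\theta^\circ|\le\|f_\theta-f^*\|,\qquad A(\theta^\circ)\succeq\lambda^2I.$$

Every minimal $n$-$m$-1 tanh network is regular, with a $\lambda$ that depends on the teacher only through $a^*$, $b^*$, and $W^{*T}W^*$, and not on $n$. Indeed, lemma 1 and rotation invariance reduce the claim to gaussian input in dimension $2m$. There the teacher has finitely many parameter vectors (Sussmann, 1992), each with a nonsingular Fisher matrix (Fukumizu, 1996), and compactness gives $\lambda$.

Run theorem 2 with $\varepsilon=c_1\lambda^4$, for a small constant $c_1$, to obtain $\hat\theta$. Compute $\hat A$ at $\hat\theta$ by theorem 1, with a small tolerance $\rho$. Then start from $\theta_2=\hat\theta$ and iterate

$$\theta_{t+1}=\Pi\Big(\theta_t-\frac1t\,\hat A^{-1}\frac{\partial l}{\partial\theta}(x_t,z_t;\theta_t)\Big).\tag{5.5}$$

Here $\Pi$ is the radial projection on the ellipsoid $|\theta-\hat\theta|_{\hat A}\le C_0c_1\lambda^3$, where $|e|_{\hat A}^2=e^T\hat Ae$ and $C_0^2$ is a constant upper bound for $\hat A$.

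**Corollary 1.** *For a $\lambda$-regular teacher, the preparation above uses $O(n^k\lambda^{-8})$ examples and time polynomial in $n$ and $1/\lambda$. It succeeds with probability at least $1-\beta$. Given success, equation 5.5 costs $O(n)$ flops per example and $O(n)$ storage, and*

$$E\,\|f_{\theta_t}-f^*\|^2\le(1+\delta)\frac{\sigma^2N}{t}\qquad\text{for all }t\ge2.$$

**Proof.** Allow each preparatory stage a failure probability of $\beta/2$. Regularity gives a $\theta^\circ$ within $c_1\lambda^3$ of $\hat\theta$, hence inside the ellipsoid.

On $\Theta_{K'+1}$, the first and second derivatives of $f_\theta$ in unit parameter directions have $L^4$ norm at most $C$, by equation 2.2. So $A(\theta)$ is bounded and Lipschitz in operator norm. For small $c_1$, it follows that $\hat A\succeq\lambda^2I/4$. Throughout the ellipsoid, $e=\theta-\theta^\circ$ then satisfies $|e|\le4C_0c_1\lambda^2$, and $A(\theta)$ lies between $(1-2\rho)\hat A$ and $(1+2\rho)\hat A$.

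We also have $\|f_\theta-f^*-h_e\|\le C|e|^2$ and $|e|^3\le16C_0c_1|e|_{\hat A}^2$. Hence, for small $c_1$,

$$E\Big[e^T\frac{\partial l}{\partial\theta}\Big]\ge(1-3\rho)|e|_{\hat A}^2,\qquad\|f_\theta-f^*\|^2\le(1+3\rho)|e|_{\hat A}^2,$$

$$E\Big|\hat A^{-1}\frac{\partial l}{\partial\theta}\Big|_{\hat A}^2\le\sigma^2\,\mathrm{Tr}(\hat A^{-1}A(\theta))+CN\lambda^{-2}|e|^2\le(1+3\rho)\sigma^2N.$$

The projection does not increase $|e|_{\hat A}$. Thus $D_t=E|\theta_t-\theta^\circ|_{\hat A}^2$ obeys

$$D_{t+1}\le\Big(1-\frac{2-6\rho}{t}\Big)D_t+\frac{(1+3\rho)\sigma^2N}{t^2}.$$

Put $D=(1+3\rho)\sigma^2N/(1-6\rho)$. For small $c_1$, we have $D_2\le D/2$. If $D_t\le D/t$, then $D_{t+1}\le D/t-D/t^2\le D/(t+1)$. It remains to choose $\rho$ with $(1+3\rho)^2/(1-6\rho)\le1+\delta$. ∎

This last recursion is standard, and near the teacher, averaging also gives asymptotic efficiency (Polyak & Juditsky, 1992). The new content of the corollary is that the starting point and the metric are obtained in polynomial time and linear storage, for an unknown input distribution.

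## 6 Conclusion

The linear cost of the natural gradient does not depend on gaussian input. Concentration leaves only a bounded number of directions in which the input differs from independent noise, as seen by a given network. Analyticity makes this true in relative terms, down to the singularities. Together these facts give an $O(n)$ natural gradient and a polynomial-time learner with a uniform $1/T$ learning curve.

The architecture is fixed throughout, and the input must already be white. The constants come from compactness arguments and may be very large, so theorem 2 is a statement about complexity and not a practical procedure. Its exponent $k$ depends on the architecture, and lower bounds for correlational algorithms suggest that some such dependence is needed even for gaussian input (Goel, Gollakota, Jin, Karmalkar, & Klivans, 2020). We do not claim that natural gradient descent alone converges from an arbitrary starting point.

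## Appendix A: Proof of Lemma 1

Use orthonormal coordinates $x\in\Re^{2m}$ on $U$. A difference of two networks from $\Theta_{K+1}$ is then $h(x,\omega)$, where $h$ is a fixed analytic function and $\omega$ lies in a fixed compact set $\Omega\subset\Re^q$. Neither depends on $n$. The function

$$\Phi(\omega)=\int_{|x|\le1}h(x,\omega)^2\,dx$$

is analytic. If it vanishes identically, so does $h$, and there is nothing to prove.

Otherwise we use resolution of singularities (Hironaka, 1964; Watanabe, 2009, theorem 2.3) in the following form. The set $\Omega$ is covered by finitely many sets $\pi([-1,1]^q)$, where each $\pi$ is analytic near the cube and

$$\Phi(\pi(u))=u^{2\alpha}e(u)$$

for a multi-index $\alpha$ and a positive analytic function $e$. Fix one such $\pi$, and let $H(x,u)=h(x,\pi(u))$.

We claim that $\partial_{u_i}^jH=0$ on $\{u_i=0\}$ for $j<\alpha_i$. If this fails at some $u$, take the least such $j$ there. The function $\partial_{u_i}^jH(\cdot,u)$ is analytic and nonzero, so it has positive $L^2$ norm on the unit ball. Then $\Phi\circ\pi$ vanishes to order exactly $2j<2\alpha_i$ along the $i$th coordinate line through $u$, a contradiction.

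Taylor's formula with integral remainder, applied to each $u_i$ in turn, now gives

$$H(x,u)=u^\alpha\chi(x,u),$$

where $\alpha!\,\chi(x,u)$ is a weighted average of $\partial_u^\alpha H(x,\cdot)$ over the box between $0$ and $u$. So $\chi$ is jointly continuous and analytic in $x$. The growth assumption on $F$ gives

$$|\chi|+|\nabla_x\chi|\le C(1+|x|)^C.\tag{A.1}$$

By continuity, $\int_{|x|\le1}\chi^2dx=e(u)>0$ for every $u$. Hence the zero set of each $\chi(\cdot,u)$ has Lebesgue measure zero.

The functions $u\mapsto\int_{|x|^2\le4m}\exp(1-\chi^2/\eta^2)\,dx$ are continuous and decrease to zero as $\eta\downarrow0$. By Dini's theorem, one $\eta>0$ makes the integral at most $1/(4L)$ for all $u$. By (i), $\Pr(|x|^2\le4m)\ge1/2$. Condition (iii) then gives $\Pr(|\chi|>\eta)\ge1/4$.

With equations A.1 and 2.2, this shows that $\eta/2\le\|\chi(\cdot,u)\|\le C$ for every admissible input, including the gaussian one. Both $\|h\|$ and $\|h\|_\gamma$ are therefore comparable to $|u^\alpha|$. This proves the lemma for differences and their multiples.

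Finally, $h_\Delta$ is the limit of $(f_{\theta+t\Delta}-f_\theta)/t$ as $t\to0$. These functions share the subspace $U$, and they and their gradients converge under a common polynomial bound. The inequalities pass to the limit. ∎

## Appendix B: Proof of Lemma 2

Define the Appell polynomial tensors $\mathcal A_r$ by

$$\frac{e^{t^Tx}}{E[e^{t^Tx}]}=\sum_r\frac1{r!}\mathcal A_r(x)[t,\dots,t].$$

Then $\mathcal A_0=1$, $E\mathcal A_r=0$ for $r\ge1$, and $M_r(y)=E[y\mathcal A_r]$. For a symmetric tensor $Z$ with slices $Z_i$, we have $\partial_i\langle Z,\mathcal A_r\rangle=r\langle Z_i,\mathcal A_{r-1}\rangle$. Condition (ii) and induction give

$$\|\langle Z,\mathcal A_r\rangle\|^2\le Lr^2\sum_i\|\langle Z_i,\mathcal A_{r-1}\rangle\|^2\le(r!)^2L^r|Z|^2.$$

Take $Z=M_r(y)$ and apply the Cauchy-Schwarz inequality. ∎

## Appendix C: Proof of Lemma 3

Let $B$ be symmetric of order $n-1$, with $\|B\|_{\rm op}\le1$. Let $\tau\sim N(0,1)$ and, given $\tau$, let $v\sim N(0,I+\frac12\tanh(\tau)B)$. Put $x=((\tau,v)+g)/\sqrt2$, with an independent $g\sim N(0,I)$. Then $x$ is white and subgaussian and satisfies (iii).

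Suppose also that $|B|\le1$. The conditional law of $v$ has Fisher information at most $|B|^2/2$ with respect to $\tau$. Hence, for a function $h(\tau,v)$,

$$\Big(\frac d{d\tau}E[h\mid\tau]\Big)^2\le2E[(\partial_\tau h)^2\mid\tau]+\mathrm{Var}(h\mid\tau).$$

The gaussian Poincaré inequality gives $\mathrm{Var}(h\mid\tau)\le\frac32E[|\nabla_vh|^2\mid\tau]$. Applying it also in $\tau$ yields $\mathrm{Var}\,h\le3E|\nabla h|^2$. Poincaré constants are subadditive under independent sums, so $x$ satisfies (ii) with $L=2$.

The block of $A$ for the last $n-1$ weights is $c_0I+c_1B$, where $c_0=E[\varphi'(x_1+1)^2]$ and $c_1=\frac14E[\varphi'(x_1+1)^2\tanh\tau]$. Pairing $\tau$ with $-\tau$ shows that $c_1<0$. If one $\hat A$ serves both $B$ and $B'$, it follows that $\|B-B'\|_{\rm op}\le C\delta$ with $C$ absolute.

Now take

$$B=\frac1{\sqrt{2r}}\begin{bmatrix}0&Z\\Z^T&0\end{bmatrix},$$

where $Z$ is $r\times(n-1-r)$ and $\|Z\|_{\rm op}\le1$. Then $|B|\le1$. By comparison of volumes, there are at least $2^{r(n-1-r)}$ such $Z$ at mutual operator distance at least $1/2$. For $r=\lfloor\min(c\delta^{-2},(n-1)/2)\rfloor$, they need distinct encodings. For the last claim, omit the factor $1/\sqrt{2r}$ and take $r=\lfloor(n-1)/2\rfloor$. ∎

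## Appendix D: Proof of Lemma 4

Start with $V=\{0\}$, and repeat the following pass, stopping if $V=\Re^n$. Write $Q=Q_V$ and draw a uniform unit vector $v_0\perp V$. For $O(\log n)$ steps, let $w_i$ be $Q$ times the average of $O(n\log n)$ fresh estimates of $Bv_i$, and set $v_{i+1}=w_i/|w_i|$. Add to $V$ the $v_i$ with the largest $|w_i|$.

Suppose that $\Lambda=\|QBQ\|_{\rm op}>\eta$, and let $e$ be a unit eigenvector with eigenvalue $\pm\Lambda$. Put $\zeta_i=w_i-QBQv_i$. For small $c$, we have $|e^Tv_0|\ge c/\sqrt n$ with any desired constant probability. With suitable constants, Chebyshev's inequality and a union bound give, with any desired constant probability,

$$|\zeta_i|\le\eta/8,\qquad|e^T\zeta_i|\le c\eta/(2\sqrt n)\qquad\text{for all }i.$$

If all $|w_i|\le\Lambda/4$, induction gives $|e^Tv_{i+1}|\ge2|e^Tv_i|$. This is impossible for more than $\log_2(\sqrt n/c)$ steps. So the selected vector has $|Bv_i|\ge\Lambda/4-\eta/8\ge\eta/8$.

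The selected vectors are orthonormal, so this can happen at most $64|B|^2/\eta^2$ times. After $O(\eta^{-2})$ passes, therefore, $\|QBQ\|_{\rm op}\le\eta$.

Use $O(n)$ more examples to estimate $B$ on an orthonormal basis of $V$, with total Euclidean error at most $\eta$. Any unit vector $u$ orthogonal to $V$ and to these estimates has

$$|Bu|\le|QBQu|+|P_VBu|\le2\eta.$$

Return the span of $V$ and the estimates. ∎

## Appendix E: Proof of Lemma 5

Let $J=\lceil2m/\eta^2\rceil$. Since $\sum_{j<J}|(P_{V_{j+1}}-P_{V_j})P_U|^2\le2m$, some term is at most $\eta^2$. Fix that $j$.

For a unit vector $w\in U$, write $w=v+u$ with $v=P_{V_j}w$. The component of $u$ in $V_{j+1}$ has length at most $\eta$. Apply lemma 2 to that component and equation 5.1 to the rest. For $1\le r\le k$, this gives

$$|M_r(y)[u,\cdot,\dots,\cdot]|+|M_r(v^Tx)[u,\cdot,\dots,\cdot]|\le C_k\eta.$$

Let $\kappa_r$ be the cumulant tensors of $x$, and write $[w^r]$ for $r$ equal arguments. Equation 3.2 shows that $\kappa_{r+1}[v,\cdot,\dots,\cdot]=M_r(v^Tx)$. Expanding $w=v+u$, we find that

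$$M_r(y)[w^r]-M_r(y)[v^r]\qquad\text{and}\qquad\kappa_r[w^r]-\kappa_r[v^r]-\kappa_r[u^r]$$

are at most $C_k\eta$ in modulus for $r\le k$. Each individual term is at most $C_k$, by lemma 2. Moreover, $w^T\hat x=v^Tx+u^Tx'$, so

$$E[ye^{\tau w^Tx}]=\Big(\sum_r M_r(y)[w^r]\frac{\tau^r}{r!}\Big)\exp\sum_r\kappa_r[w^r]\frac{\tau^r}{r!},$$

$$E[ye^{\tau w^T\hat x}]=\Big(\sum_r M_r(y)[v^r]\frac{\tau^r}{r!}\Big)\exp\sum_r(\kappa_r[v^r]+\kappa_r[u^r])\frac{\tau^r}{r!}.$$

Define a signed measure on $U\cong\Re^{2m}$ by $\nu(h)=E[y(h(x)-h(\hat x))]$. Comparing coefficients gives

$$\Big|\int(w^Ts)^r\,d\nu(s)\Big|\le C_k'\eta\qquad(|w|=1,\ r\le k).$$

By equation 2.2 and the Cauchy-Schwarz inequality, $\int e^{c|s|}d|\nu|\le C$, with constants independent of $k$. Choose $\eta=1/(kC_k')$.

Suppose that no $k$ works. Then there are such measures $\nu_k$ and $\Gamma$-tame functions $h_k$ on $\Re^{2m}$ with $|\nu_k(h_k)|>\rho$. Along a subsequence, the positive and negative parts of $\nu_k$ converge weakly and $h_k$ converges locally uniformly. Call the limits $\nu$ and $h$.

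The exponential bound gives $\nu_k(h_k)\to\nu(h)$ and shows that every moment of $\nu$ is zero. It also makes the Fourier transform of $\nu$ analytic. Hence $\nu=0$, a contradiction.

The second inequality is the case $y=1$, with the same $j$, because $M_r(1)=0$ for $r\ge1$. ∎

## Appendix F: Proof of Lemma 6

We use a randomized range finder (Halko, Martinsson, & Tropp, 2011). Suppose $V_j$ has been built and has bounded dimension $D$. Let $\ell$ range over $y$ and over $v^Tx$ for $v$ in an orthonormal basis of $V_j$. By linearity, it suffices to obtain equation 5.1 for these labels with $\eta'=\eta/\sqrt{D+1}$.

Fix $\ell$ and $r\le k$. For independent uniform sign vectors $g_1,\dots,g_{r-1}$, put

$$Y=M_r(\ell)[g_1,\dots,g_{r-1},\cdot]\in\Re^n,\qquad H=E[YY^T].$$

Then $u^THu=|M_r(\ell)[u,\cdot,\dots,\cdot]|^2$. Bonami's inequality states that $E[P^4]\le9^d(E[P^2])^2$ for a polynomial $P$ of degree $d$ in independent signs (O'Donnell, 2014). With lemma 2, it gives $E|Y|^4\le9^{r-1}|M_r(\ell)|^4\le C$.

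For $q$ independent copies of $Y$, it follows that

$$E\Big|H-\frac1q\sum_iY_iY_i^T\Big|^2\le C/q.$$

A constant $q$ makes this deviation at most $\eta'^2/2$ with any desired constant probability. Estimate each $Y_i$ within $\eta'/2$. Let $V_{j+1}$ be spanned by $V_j$ and the estimates for all $\ell$ and $r$. A unit vector $u\perp V_{j+1}$ then has $u^THu\le\eta'^2/2+\eta'^2/4<\eta'^2$, as required.

It remains to estimate $Y$ for given signs. The vector $n^{-r/2}Y$ is the joint cumulant of

$$\ell,\quad g_1^Tx/\sqrt n,\quad\dots,\quad g_{r-1}^Tx/\sqrt n,\quad x/\sqrt n.$$

By the moment-cumulant formula, it is a fixed polynomial in the expectations of products of subsets of these $r+1$ variables, and it is linear in the vector-valued expectations. Each expectation has norm $O(1)$. Each is tracked by a running average at $O(n)$ flops per example, using $\tilde y$ in place of $y$. After $T$ examples, its root mean square error is $O(\varepsilon^{-1}T^{-1/2})$. Chebyshev's inequality shows that $T=O(n^r\varepsilon^{-2})$ suffices.

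The number of estimates over all $J$ levels is a constant. This bounds $\dim V_J$ and the storage, and a union bound gives the success probability. ∎
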